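# On the Optimal Size of Universal Lottery Tickets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A universal lottery ticket is a subnetwork of a randomly initialized neural network that solves a whole family of tasks once a linear output layer is fitted. Such tickets exist for polynomials and Fourier series, but the known constructions pay for accuracy at every basis function. We determine how small they can be. For the full polynomial and Fourier spaces of large degree and dimension $k$, a fully connected random network of width $(1+o(1))k$ contains a universal ticket with $(2+o(1))k$ parameters. Both constants are optimal, even among networks with freely chosen weights. With convolutional layers, the optimum drops to $\Theta(\sqrt k)$ in every fixed input dimension. For $k$ arbitrary Fourier basis functions in high dimension, we find the optimal number of parameters of the random network to first order. Each redundant feature saves $\log_2(1/\epsilon)$ parameters, until the dependence on the error $\epsilon$ disappears at $2k$ features.

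## 1 Introduction

Large random networks contain small subnetworks that can be trained successfully (Frankle & Carbin, 2019) or that need no training at all (Malach et al., 2020). Finding these lottery tickets (LTs) is expensive, so one would like to reuse them across tasks (Morcos et al., 2019).

Burkholz et al. (2022) proved that this is possible. For $k$ monomials or Fourier basis functions, they prune a random network so that every bounded combination of these functions is within $\epsilon$ of an affine function of the ticket's output. Their construction solves a subset sum problem for each exponent or frequency entry. It also uses univariate blocks whose number of knots is at least of order $\sqrt{k/\epsilon}$. We ask how much of this cost is necessary.

**Contributions.**

- For the full spaces of large degree, fully connected universal LTs need asymptotically two parameters and one neuron of width per basis function, and this suffices (Corollary 2, Theorem 3). Thus, to first order, pruning is as efficient as choosing all weights freely.
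- With convolutional layers, the optimal size lies between $(1-o(1))\sqrt{8k}$ and $(1+o(1))\sqrt{8(d+2)k}$ for $d$ inputs (Corollary 2, Theorem 4). Weight sharing gains a square root and no more.
- For $k$ arbitrary Fourier basis functions in high dimension, chosen from $U$ possible frequencies, we allow $(1+\rho)k$ features with $0\le\rho\le1$. The random network then needs asymptotically $k\log_2U+(1-\rho)k\log_2(1/\epsilon)$ parameters, and this suffices (Theorem 5).

**Related work.** Pensia et al. (2020) used the subset sum theorem of Lueker (1998) to approximate each target weight with logarithmically many random ones. They also showed that a logarithmic overhead is necessary at constant depth when nothing is trained. Later work reduces the depth (Burkholz, 2022), trades ticket size against width (Natale et al., 2024), and covers quantized weights (Kumar & Natale, 2026). With freely chosen weights, Opschoor & Schwab (2024) output $k$ Chebyshev polynomials using $O(k\log(k/\epsilon))$ parameters. Pruning for such a target costs at least a logarithmic factor per basis function. We are not aware of earlier matching bounds for universal LTs.

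Several of our tools have precedents. Sharing one computation among the cells of a grid and cutting out single cells appears in Yarotsky (2017; 2018) and Petersen & Voigtlaender (2018). Our local expansions are Fourier extensions (Boyd, 2002), and their count reflects the time–bandwidth principle of Landau & Pollak (1962). We simulate Boolean circuits as in Vardi et al. (2021) and repair digit extraction by medians as in Lu et al. (2021). Theorem 5 uses subset sums as a hash (Impagliazzo & Naor, 1996) and a shared decoder in the spirit of Lupanov (1965). The new step behind Theorems 3 and 4 is to make universality insensitive to the precise values of almost all retained weights.

### 1.1 Notation

Let $\phi(u)=\max(u,0)$, $e(u)=\exp(2\pi\mathrm iu)$, and $[M]=\{0,\dots,M\}$ for $M\ge1$. Inputs lie in $[0,1]^d$, and errors are measured in the supremum norm. Given an error $\epsilon$ and a failure probability $\delta$, both in $(0,1/2]$, we set

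$$U=(M+1)^d,\qquad n=\left\lceil\log_2\frac{4U}{\epsilon\delta}\right\rceil .$$

Note that $n\ge d+2$. The letter $C$ denotes absolute constants, which may differ between occurrences.

The neurons of a layer are arranged in positions and channels, and all apply $\phi$. The input has $d$ positions and one channel. A fully connected layer applies an affine map to all neurons of the previous layer. A convolutional layer has kernel size one, so it applies the same affine map to the channels at every position.

A *ticket* is obtained from a random *mother network* by setting parameters to zero. Its *size* is its number of non-zero weights and biases, with shared parameters counted once. Its *features* are the neurons of its last layer. The task-specific linear output layer is not part of the ticket.

## 2 The size of universal lottery tickets

We use the notion of Burkholz et al. (2022), stated for scalar tasks.

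**Definition 1 (Strong universality).** A network is *universal* for a family $\mathcal F$ up to error $\epsilon$ if every $f\in\mathcal F$ is within $\epsilon$ of the linear span of its features and the constant $1$.

We first study two full spaces:

- $\mathcal P_M$, the polynomials of degree at most $M$ in each variable, of dimension $k=U$;
- $\mathcal T_M$, the span of $\cos(2\pi j\cdot x)$ and $\sin(2\pi j\cdot x)$ for $j\in[M]^d$, of dimension $k=2U-1$.

For either space $V$, let $\mathcal F(V)=\{f\in V:\|f\|_\infty\le1\}$.

Burkholz et al. consider a set $\mathcal B$ of monomials $\prod_i((1+x_i)/2)^{j_i}$ or of waves $\sin(2\pi(j\cdot x+c_j))$. Their family $\mathcal F(\mathcal B)$ consists of the affine combinations with coefficients in $[-1,1]$. A ticket for $\mathcal F(V)$ with error $\epsilon/(|\mathcal B|+1)$ therefore serves $\mathcal F(\mathcal B)$ whenever $\mathcal B\subset V$. Section 3.3 treats sets $\mathcal B$ that are much smaller than a basis of $V$.

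### 2.1 How sparse can a universal ticket be?

A neuron with only one parameter adds nothing to the span of its predecessors and the constants. This gives the following limits, which hold for arbitrary weights and any depth.

**Lemma 1.** *For a network of size $S$, the features and the constant $1$ span a space of dimension at most $1+(S+d+2)^2/8$. If all layers are fully connected, the dimension is at most $1+d+S/2$.*

**Corollary 2.** *Let $\dim V=k$. A network that is universal for $\mathcal F(V)$ up to an error smaller than $1$ has at least $k-1$ features and size at least $\sqrt{8(k-1)}-d-2$. If it is fully connected, its size is at least $2(k-d-1)$.*

Both are proved in Appendix A.1. These bounds charge nothing for approximating a nonlinear function or for compensating for random weights. We show next that neither cost appears in the leading order.

## 3 Existence of optimal universal lottery tickets

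**Definition 2 (Initialization).** All parameters of the mother network are independent. Either weights are uniform on $[-2,2]$ and biases are uniform on $[-1,1]$, or weights are $\mathcal N(0,4)$ and biases are $\mathcal N(0,1)$.

This is the initialization of Burkholz et al. up to a positive rescaling of each layer, which does not affect universality.

### 3.1 Fully connected lottery tickets

**Theorem 3 (Two parameters per basis function).** *Let $V$ be $\mathcal P_M$ or $\mathcal T_M$, let $k=\dim V$, and assume $M\ge n^C$. A fully connected mother network of width $\lfloor(1+M^{-1/5})k\rfloor$ and suitable depth at most $n^C$ contains, with probability at least $1-\delta$, a universal ticket for $\mathcal F(V)$ up to error $\epsilon$ of size at most*

$$(2+M^{-1/5})\,k .$$

By Corollary 2, width and size are both asymptotically optimal. The hypothesis permits $d\le M^a$ and $\epsilon,\delta\ge\exp(-M^a)$ for a small absolute $a>0$ and large $M$. Some such restriction is necessary, because a fully connected network needs $\Omega(\log(1/\epsilon))$ neurons to create enough linear pieces for one smooth nonlinear function (cf. Yarotsky, 2017).

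*Proof idea.* We cut one coordinate into $P$ slightly overlapping cells and expand locally. This takes only $(1+o(1))k$ local functions in total. Adding corresponding local functions over all even cells, or over all odd cells, leaves $O(k/P)$ *carriers*. These are few enough to be computed accurately by subset sums.

A *gate* $\Gamma$ vanishes on one cell and equals $1$ away from it. For a carrier $G$, we obtain

$$\phi(\alpha G-\beta\Gamma)=\alpha\,G\,\mathbf 1_{\text{cell}}\qquad\text{for all }\alpha,\beta\in[1/2,1].$$

The value of $\beta$ disappears, and the output layer absorbs $\alpha$. Each feature thus needs just two random weights of roughly the right size. Appendix B contains the proof.

### 3.2 Lottery tickets leveraging weight sharing

**Theorem 4 (Square-root size).** *Under the assumptions of Theorem 3, there is a mother architecture with at most $n^C$ layers, first fully connected and then convolutional, and at most $(1+M^{-1/9})k$ features, with the following property. With probability at least $1-\delta$, it contains a universal ticket for $\mathcal F(V)$ up to error $\epsilon$ of size at most*

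$$(1+M^{-1/9})\sqrt{8(d+2)k}.$$

*Proof idea.* We split each frequency into a coarse and a fine part. Positions span the coarse waves, and channels multiply them by the fine waves. Both steps use the gates above.

Sending the input accurately to every position would bring back a cost depending on $\epsilon$. We instead send each coordinate through a single random weight. This dilates the fine frequencies differently at each position, and a slightly wider frequency band covers all these dilations at once. Appendix B.3 contains the proof.

### 3.3 Lottery tickets for arbitrary basis functions

Now let

$$\mathcal B=\{\sin(2\pi(j\cdot x+c_j)):j\in J\},$$

where $J\subset[M]^d\setminus\{0\}$ has $k$ elements and the phases $c_j$ are arbitrary. We say that a mother architecture *succeeds* if, for each such $\mathcal B$, it contains a universal ticket for $\mathcal F(\mathcal B)$ up to error $\epsilon$ with probability at least $1-\delta$.

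**Theorem 5 (Optimal mother networks).** *Fix $\rho\in[0,1]$. Let the parameters grow so that $k\ge n^C$ and $\log k=o(\log U)$, and put*

$$H=kd\log_2(M+1)+(1-\rho)\,k\log_2(1/\epsilon).$$

*Consider architectures with at most $(1+\rho+o(1))k$ features, where convolutional layers are allowed.*

*(a) Some such architecture with $(1+o(1))H$ parameters succeeds. Another one, with at most $k^2$ parameters, succeeds with tickets of size $O(H/\log k)$.*

*(b) Every such architecture that succeeds has at least $(1-o(1))H$ parameters. If it has $k^{O(1)}$ parameters and succeeds with tickets of size at most $S$, then $S=\Omega(H/\log k)$. This holds for any initialization, and for $\rho=1$ it holds for any number of features.*

*For $k$ arbitrary monomials with exponents in $[M]^d$, part (a) holds with $H=kd\log_2(M+1)$ and $(1+o(1))k$ features.*

For comparison, the two-layer linear block of Burkholz et al. alone has at least order $kdM\log(1/\epsilon)$ parameters. They focus on linearly independent features, which they expect to be sparser. Theorem 5 shows that the opposite can hold. Doubling the number of features shrinks the optimal ticket by an unbounded factor when $\log(1/\epsilon)\gg\log U$.

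*Proof idea.* The mask of one fully connected layer stores a description of $\mathcal B$, at asymptotically one bit per parameter. A convolutional block decodes a batch of basis functions at each position. A wave needs either a stored phase or two features, a sine and a cosine. For the converse, we bound the probability that a fixed span serves a random $\mathcal B$. Appendix C contains the proof.

## 4 Discussion

We have determined the optimal size of universal LTs for full polynomial and Fourier spaces of large degree, and the optimal size of the mother network for arbitrary Fourier sets in high dimension. In the first setting, all but a vanishing fraction of the retained weights need only lie in a prescribed interval. In the second, the cost of accuracy is determined by how much redundancy the features are allowed.

These are asymptotic existence results, and we have not optimized $C$. The depth is polynomial in $n$, whereas Burkholz et al. also cover constant depth. Our convolutional blocks read several channels, whereas theirs read one. In Theorem 4, each task still needs about $k$ output coefficients, so the saving concerns only the reusable ticket.

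We leave open the factor $\sqrt{d+2}$ in Theorem 4, a monomial version of Theorem 5(b), and whether Theorem 5(a) holds without weight sharing.

## References

- J. P. Boyd. A comparison of numerical algorithms for Fourier extension of the first, second, and third kinds. *J. Comput. Phys.*, 2002.
- R. P. Brent. Fast multiple-precision evaluation of elementary functions. *J. ACM*, 1976.
- R. Burkholz. Most activation functions can win the lottery without excessive depth. arXiv:2205.02321, 2022.
- R. Burkholz, N. Laha, R. Mukherjee, A. Gotovos. On the existence of universal lottery tickets. *ICLR*, 2022.
- J. Frankle, M. Carbin. The lottery ticket hypothesis: Finding sparse, trainable neural networks. *ICLR*, 2019.
- R. Impagliazzo, M. Naor. Efficient cryptographic schemes provably as secure as subset sum. *J. Cryptology*, 1996.
- A. Kumar, E. Natale. A unified framework for quantized and continuous strong lottery tickets. arXiv:2607.03860, 2026.
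- H. J. Landau, H. O. Pollak. Prolate spheroidal wave functions, Fourier analysis and uncertainty III. *Bell Syst. Tech. J.*, 1962.
- J. Lu, Z. Shen, H. Yang, S. Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.*, 2021.
- G. S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Struct. Algorithms*, 1998.
- O. B. Lupanov. On an approach to the synthesis of control systems: The principle of local coding. *Problemy Kibernetiki*, 1965.
- E. Malach, G. Yehudai, S. Shalev-Shwartz, O. Shamir. Proving the lottery ticket hypothesis: Pruning is all you need. *ICML*, 2020.
- A. Morcos, H. Yu, M. Paganini, Y. Tian. One ticket to win them all. *NeurIPS*, 2019.
- E. Natale, D. Ferré, G. Giambartolomei, F. Giroire, F. Mallmann-Trenn. On the sparsity of the strong lottery ticket hypothesis. arXiv:2410.14754, 2024.
- J. A. A. Opschoor, C. Schwab. Deep ReLU networks and high-order finite element methods II: Chebyšev emulation. arXiv:2310.07261, 2024.
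- A. Pensia, S. Rajput, A. Nagle, H. Vishwakarma, D. Papailiopoulos. Optimal lottery tickets via SubsetSum. *NeurIPS*, 2020.
- P. Petersen, F. Voigtlaender. Optimal approximation of piecewise smooth functions using deep ReLU neural networks. *Neural Networks*, 2018.
- A. Pinkus. *n-Widths in Approximation Theory*. Springer, 1985.
- G. Vardi, D. Reichman, T. Pitassi, O. Shamir. Size and depth separation in approximating benign functions with neural networks. *COLT*, 2021.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.
- D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018.

## A Results in support of the main theorems

### A.1 Dimension of the span

*Proof of Lemma 1.* All inputs and neurons are non-negative. A neuron with at most one non-zero parameter is therefore constant or a multiple of a neuron in the previous layer. In a fully connected network, all features thus lie in the span of $1$, the inputs, and the at most $S/2$ neurons with two or more parameters.

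In general, let the last fully connected layer have $S_1$ non-zero parameters, and let the convolutional layers after it have $S_2$. At most $S_1$ neurons of that layer are non-constant. They occupy at most $S_1$ positions, and all other positions produce only constants. At most $S_2/2$ later channels have two or more parameters. The dimension is hence at most

$$1+S_1+S_1S_2/2\le1+(S_1+S_2+2)^2/8 .$$

If no layer is fully connected, the same argument applies to the input layer with $S_1=d$. ∎

*Proof of Corollary 2.* We use the Krein–Krasnosel'skii–Milman theorem (Pinkus, 1985, Chapter II). If $V,E$ are finite-dimensional subspaces of a normed space and $\dim V>\dim E$, then some $f\in V$ satisfies $\|f\|=\operatorname{dist}(f,E)=1$. Thus the span in Definition 1 has dimension at least $k$, and Lemma 1 gives the claim. ∎

From now on, $n$ is assumed to exceed a large absolute constant. The hypotheses $n^C\le M<2^n$ and $n^C\le k<2^n$ ensure this in the respective theorems.

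### A.2 Pruning for a single function

Lueker's theorem, in the form used by Pensia et al. (2020), concerns $C\log(2/\eta)$ independent uniform variables on $[-1,1]$. With probability at least $1-\eta$, every number in $[-1/2,1/2]$ is within $\eta$ of one of their subset sums. Using four batches extends the range to $[-2,2]$.

The theorem also applies, with a larger $C$, to independent variables whose densities are bounded below on $[-1,1]$ by an absolute constant. Indeed, each such law is a mixture with a uniform component. By a Chernoff bound, enough variables come from that component, and we use only those.

**Definition 3 (Simple functions).** Fix a constant $c_0$. A function $g:[0,1]^{d'}\to\mathbb R$ with $d'\le n$ is *simple* if

- $|g|\le2^{n^{c_0}}$ and $|g(x)-g(z)|\le2^{n^{c_0}}\|x-z\|_\infty^{1/2}$;
- for every $t\ge n$, a Boolean circuit with at most $t^{c_0}$ gates evaluates $g$ up to error $2^{-t}$ on the grid of mesh $2^{-t}$.

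Arithmetic operations, trigonometric functions, and their inverses can be evaluated in time polynomial in the number of digits (Brent, 1976). In particular, $x_i$ and $\arccos(2x_i-1)/\pi$ are simple.

Simplicity is preserved, with a larger $c_0$, under an outer function whose values and Lipschitz constant are at most $2^{n^{O(1)}}$ and which can be evaluated in time polynomial in $n$ and the number of digits. Every function called simple below arises from a bounded number of such steps. One absolute $c_0$ therefore covers them all.

**Lemma 6 (Tuning a neuron).** *There is a depth $L\le n^C$ with the following property. For every simple $g$ with values in $[0,1]$, a fully connected mother network of depth $L$, hidden width $n^C$, and one output contains a ticket within $2^{-20n}$ of $g$, with probability at least $1-2^{-20n}$. If $g$ is constant, the ticket can be chosen exactly constant.*

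*Proof.*

**Target network.** Take $t=\lceil2n^{c_0}\rceil+42n+2$ and $r=2d'+1$. For $s\in[r-1]$, put $y_{i,s}=2^tx_i+s/r$. Call $s$ good if the fractional part of every $y_{i,s}$ is at most $1-1/r$. Each coordinate excludes at most one $s$, so a strict majority of the shifts are good.

The function $\phi(rv+1)-\phi(rv)$ equals $1$ for $v\ge0$ and $0$ for $v\le-1/r$. For good $s$, successive comparisons with $2^t,\dots,1$ and subtractions therefore extract the bits of $\lfloor y_{i,s}\rfloor$ exactly. We run the circuit on these bits, using $\phi(a+b-1)$ for AND and $\phi(1-a)$ for NOT, and sum its output digits with their place values.

The grid point with coordinates $2^{-t}\lfloor y_{i,s}\rfloor$ is within $2^{-t}$ of $x$. Each good shift thus gives $g(x)$ up to error $2^{-t}+2^{n^{c_0}-t/2}\le2^{-21n}$. So does the median of all $r$ results, which we compute by sorting with minima and maxima.

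The resulting layered network has at most $T=n^{O(1)}$ neurons, including its inputs, and parameters bounded by $2^T$. Divide its weights by $2^T$ and its biases in layer $l$ by $2^{Tl}$. Restore the scale by appending layers with the single weight $2$, and pad to a common depth $L/2=n^{O(1)}$. All parameters now lie in $[-2,2]$. For constant $g$, use a target without connections to the input.

**Pruning.** As in Pensia et al., each target layer occupies two mother layers. For each non-zero target weight, reserve $C\log(2/\eta)$ intermediate neurons, each keeping only its weight $v$ from the source neuron. For a target bias, they keep only their bias $v$. Use only those with $v\in[1/2,1]$.

Since the source is non-negative, such a neuron with outgoing weight $u$ contributes $uv$ to the parameter. On the event $v\in[1/2,1]$, which has constant probability, the density of $uv$ is bounded below on $[-1,1]$. Lueker's theorem therefore approximates each parameter up to $\eta$, with failure probability at most $\eta$.

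By induction, the activations in target layer $l$ are at most $(3T+3)^l$, and their errors are at most $\eta(3T+3)^l$. A sufficiently small $\eta=2^{-n^{O(1)}}$ and a union bound finish the proof. ∎

We call the output neuron a *tuned copy* of $g$. It costs $n^{O(1)}$ parameters, and different copies use disjoint sets of neurons. The guarantee is uniform in the input. It therefore also holds for channels of convolutional layers, at all positions simultaneously.

### A.3 Fourier extension

**Lemma 7.** *Let $0<\gamma,\eta\le1/2$ and $\xi\in\mathbb R^r$, and let $D\ge\|\xi\|_\infty+C\gamma^{-1}\log(r/(\gamma\eta))$ be an integer. On any axis-parallel cube of side $1-\gamma$, the function $e(\xi\cdot z)$ is within $\eta$ of a sum*

$$\sum_{\mu\in\{-D,\dots,D\}^r}a_\mu e(\mu\cdot z),\qquad|a_\mu|\le1 .$$

*Proof.* Translation changes only the phases of the coefficients, so we center the cube at $0$. Put $t=\lceil\log_2(20r/(\gamma\eta))\rceil$ and $Y=2t/\gamma$.

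Convolve the indicator of $[-1/2+\gamma/4,\,1/2-\gamma/4]$ with $t$ copies of the uniform density on a centered interval of length $1/Y$. The result $\chi$ is supported in $[-1/2,1/2]$ and equals $1$ for $|v|\le(1-\gamma)/2$. Moreover,

$$|\widehat\chi(\zeta)|\le\min\{1,(Y/(\pi|\zeta|))^t\}.$$

The Fourier coefficients of $\chi(v)e(\xi_iv)$ on $[-1/2,1/2]$ are $\widehat\chi(\mu_i-\xi_i)$. Those with $|\mu_i-\xi_i|>Y$ have absolute sum at most

$$2\pi^{-t}\left(1+\frac Y{t-1}\right)\le\frac{10\pi^{-t}}\gamma\le\frac\eta{2r}.$$

Discard them and multiply the $r$ expansions. The error is at most $(1+\eta/(2r))^r-1\le\eta$. ∎

## B Existence of tickets for the full spaces

The features are real. We may use complex output coefficients, because taking real parts does not increase the error for a real target.

### B.1 Gated features

**Lemma 8.** *Let $h,\theta_1,\dots,\theta_d$ be simple functions on $[0,1]^{d'}$ with $|h|\le1$. Let $D\ge n^4$ be an integer with $Z:=(2D+1)^d\le2^{2n}$. For some $K\le(1+CD^{-1/4})Z$, consider a fully connected mother network of depth $L+1$, with $K$ features and hidden width at least $n^CD^{-1/4}Z$. With probability at least $1-2^{-2n}$, it contains a ticket with these properties:*

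*(i) Its size is at most $2K+n^CD^{-1/4}Z$, and its features take values in $[0,1]$.*

*(ii) For every $\mu\in\{-D,\dots,D\}^d$, the function $h\,e(\mu\cdot\theta)$ is within $2^{-12n}$ of a combination of the features whose coefficients have absolute sum at most $2^{3n}$.*

*Proof.*

**Local functions.** Let $P$ be the smallest even integer with $P\ge D^{1/4}$, and put $y=P\theta_1(x)$. Let $\psi(v)$ equal $1$ for $|v|\le(1-1/P)/2$, equal $0$ for $|v|\ge(1+1/P)/2$, and be linear in between. Then $\sum_{c\in\mathbb Z}\psi(y-c)=1$, and $\psi$ vanishes outside $[-5/8,5/8]$. Set

$$D'=\left\lceil\frac D{P-2}+CnP\right\rceil,\qquad\Lambda=\{-D',\dots,D'\}\times\{-D,\dots,D\}^{d-1}.$$

For $c\in\mathbb Z$ and $\nu\in\Lambda$, define

$$v_c=(1-2/P)(y-c),\qquad u_{\nu,c}=\nu_1v_c+\sum_{i\ge2}\nu_i\theta_i,$$

$$g_{\nu,c}=\tfrac14\psi(y-c)\bigl(1+h\cos(2\pi u_{\nu,c}-\pi/4)\bigr),\qquad g_{*,c}=\tfrac14\psi(y-c).$$

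These functions take values in $[0,1/2]$. The addition formula for the cosine gives

$$\psi(y-c)\,h\,e(u_{\nu,c})=4e(\tfrac18)(g_{\nu,c}-g_{*,c})+4e(-\tfrac18)(g_{-\nu,c}-g_{*,c}).\tag{1}$$

**Carriers and gates.** For $\nu\in\Lambda\cup\{*\}$, $\sigma\in\{0,1\}$, and $r\in[P-1]$, let

$$G_{\nu,\sigma}=\sum_{c\equiv\sigma\ (\mathrm{mod}\ 2)}g_{\nu,c},\qquad F_{\nu,r}=\sum_{c\equiv r\ (\mathrm{mod}\ P)}g_{\nu,c},$$

$$\Gamma_r=\min\left\{1,\tfrac83\phi\bigl(\operatorname{dist}(y,r+P\mathbb Z)-\tfrac58\bigr)\right\}.$$

At each point, at most one term of $G_{\nu,\sigma}$ is non-zero. The carriers $G_{\nu,\sigma}$ and gates $\Gamma_r$ are simple. We claim that

$$\phi(\alpha G_{\nu,\,r\bmod2}-\beta\Gamma_r)=\alpha F_{\nu,r}\qquad\text{for all }\alpha,\beta\in[1/2,1].\tag{2}$$

If no $c\equiv r\pmod2$ has $\psi(y-c)>0$, both sides vanish. Otherwise this $c$ is unique. If $c\equiv r\pmod P$, the gate is zero and both sides equal $\alpha g_{\nu,c}$. If not, then $\operatorname{dist}(y,r+P\mathbb Z)\ge2-5/8$, because $P$ is even. Hence $\beta\Gamma_r\ge1/2\ge\alpha G_{\nu,\,r\bmod2}$, and both sides vanish again.

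**Ticket construction.** We use one feature for each $F_{\nu,r}$. Since $nP^2=O(D^{3/4})$, their number is

$$K=P(|\Lambda|+1)\le(1+CD^{-1/4})Z .$$

There are only $2K/P+P=O(D^{-1/4}Z)$ carriers and gates. Place $Cn$ tuned copies of each in layer $L$.

The neuron for $F_{\nu,r}$ keeps one weight in $[1/2,1]$ from a copy of its carrier and one weight in $[-1,-1/2]$ from a copy of its gate. All its other parameters are pruned. Each copy offers a suitable weight independently with probability at least $1/16$. A union bound over all features and tuned copies gives failure probability at most $2^{-2n}$.

By (2), the feature is within $2^{1-20n}$ of $\alpha F_{\nu,r}$. This proves (i).

**Approximation error.** On the support of $\psi(y-c)$, we have $|v_c|\le(1-1/P)/2$ and

$$e(\mu_1\theta_1)=e(\mu_1c/P)\,e\bigl(\mu_1v_c/(P-2)\bigr).$$

Apply Lemma 7 in dimension one with $\gamma=1/P$ and $\eta=2^{-13n}$, and sum over the partition of unity. It follows that $h\,e(\mu\cdot\theta)$ is within $2^{-13n}$ of

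$$\sum_{c\in\mathbb Z}e(\mu_1c/P)\sum_{|\nu_1|\le D'}a_{\nu_1}\psi(y-c)\,h\,e(u_{\nu,c}),\qquad\nu=(\nu_1,\mu_2,\dots,\mu_d).$$

The coefficients depend on $c$ only modulo $P$. By (1), this is a combination of the functions $\alpha F_{\nu,r}$ with absolute coefficient sum at most $32P(2D'+1)\le2^{3n}$. Replacing them by the actual features adds an error of at most $2^{1-17n}$. This proves (ii). ∎

### B.2 Proof of Theorem 3

**A common form for both spaces.**

- For $\mathcal P_M$, put $\theta_i=\arccos(2x_i-1)/\pi$, $\kappa=1$, and $h_1=1$.
- For $\mathcal T_M$, put $\theta_i=x_i$ and $\kappa=2$, and define real $h_1,h_2$ by $h_1+\mathrm ih_2=e(\frac M2\sum_ix_i)$.

In both cases $\theta\in[0,1]^d$ and $k\ge\kappa M^d$. Call

$$h_s\,e(\omega\cdot\theta),\qquad1\le s\le\kappa,\quad\omega\in[-M/2,M/2]^d,$$

an *atom*.

Every $f\in\mathcal F(V)$ is a combination of atoms with absolute coefficient sum at most $2^{2n}$. For a polynomial, substitute $x_i=(1+\cos\pi\theta_i)/2$. This gives at most $(2M+1)^d$ Fourier coefficients, each of modulus at most $1$. A function in $\mathcal F(\mathcal T_M)$ has at most $2U$ such coefficients, and

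$$e(\pm j\cdot x)=(h_1\pm\mathrm ih_2)\,e\bigl(\pm(j-\tfrac M2\mathbf 1)\cdot x\bigr).$$

It therefore suffices to approximate every atom up to error $2^{-3n}$.

**Ticket construction.** Put $\gamma=1/\lceil M^{1/4}\rceil$. Apply Lemma 7 with $z=(1-\gamma)\theta$, $\xi=\omega/(1-\gamma)$, and $\eta=2^{-4n}$. One $D$ with $2D+1=(1+O(M^{-1/4}))M$ works for all $\omega$, and then

$$Z=(1+O(dM^{-1/4}))M^d\le2^{2n}.$$

Apply Lemma 8 to $h_s$ and $(1-\gamma)\theta$ for each $s$, on disjoint neurons. Every atom is approximated up to error $2^{-4n}+2^{2n}2^{-12n}\le2^{-3n}$. The failure probability is at most $2^{1-2n}\le\delta$.

For an absolute $C_1$, the width is at most $(1+n^{C_1}M^{-1/4})k$ and the size is at most $(2+n^{C_1}M^{-1/4})k$. Taking $C\ge20C_1$ in the hypothesis proves the theorem. ∎

### B.3 Proof of Theorem 4

We keep the atoms of Appendix B.2 and set

$$Q=\left\lceil\bigl((d+2)\kappa M^d/2\bigr)^{1/(2d)}\right\rceil,\qquad D_1=\lceil M/(2Q)\rceil,\qquad\gamma=M^{-1/8}.$$

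Then $\sqrt M\le Q\le2\sqrt M$. Each frequency can be written as $\omega=Q\mu+\omega'$, with $\mu\in\{-D_1,\dots,D_1\}^d$ and $\|\omega'\|_\infty\le Q/2$.

**Fully connected layers.** Apply Lemma 8 to $h_s$, $Q\theta$, and $D_1$, for each $s$. This yields features $u_p$ with values in $[0,1]$, whose total number is

$$K_1\le(1+O(dM^{-1/8}))\,\kappa(M/Q)^d .$$

Layer $L+1$ has one position $p$ for each of them and $d+1$ channels. Channel $0$ holds $u_p$.

Add $\lceil Cn/\gamma\rceil$ tuned copies of each $\theta_i$ to layer $L$. Channel $i\ge1$ at position $p$ keeps a single weight $w_{p,i}\in[1-3\gamma,1-2\gamma]$ from one of these copies. Each copy offers such a weight with probability at least $\gamma/8$. All copies and weights therefore exist with probability at least $1-2^{-2n}$. The channel values $y_{p,i}$ satisfy

$$y_p\in[0,1-\gamma]^d,\qquad|y_{p,i}/w_{p,i}-\theta_i|\le2^{-20n}.$$

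**Convolutional layers.** Apply Lemma 8 along the channels, with inputs $(u,y)\in[0,1]^{d+1}$, the function $u$ in place of $h$, the vector $y$ in place of $\theta$, and

$$D_2=\left\lceil\frac Q{2(1-3\gamma)}+\frac{Cn}\gamma\right\rceil .$$

This gives $K_2\le(1+O(dM^{-1/8}))Q^d$ output channels. At each position $p$, they approximate every $u_p\,e(\nu\cdot y_p)$ with $\nu\in\{-D_2,\dots,D_2\}^d$ up to error $2^{-12n}$.

**Approximation error.** Put $\xi_{p,i}=\omega'_i/w_{p,i}$. Then $e(\omega'\cdot\theta)$ is within $\pi dQ2^{-20n}$ of $e(\xi_p\cdot y_p)$. Expand the latter by Lemma 7 with $\eta=2^{-8n}$. The features at position $p$ thus approximate $u_p\,e(\omega'\cdot\theta)$ up to error

$$\pi dQ2^{-20n}+2^{-8n}+2^{2n}2^{-12n}\le2^{-7n}.$$

By Lemma 8(ii), $h_se(Q\mu\cdot\theta)$ is within $2^{-12n}$ of some $\sum_p\lambda_pu_p$ with $\sum_p|\lambda_p|\le2^{3n}$. Multiplying by $e(\omega'\cdot\theta)$, we approximate the atom up to error $2^{-12n}+2^{-4n}\le2^{-3n}$. The total failure probability is at most $4\cdot2^{-2n}\le\delta$.

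**Size.** The ticket has at most

$$(1+n^{O(1)}M^{-1/8})\bigl((d+2)\kappa(M/Q)^d+2Q^d\bigr)+n^{O(1)}M^{1/8}$$

parameters. By the choice of $Q$ and since $k\ge\kappa M^d$, this is at most $(1+n^{O(1)}M^{-1/8})\sqrt{8(d+2)k}$. The number of features is $K_1K_2\le(1+O(dM^{-1/8}))k$. Both claims follow from $M\ge n^C$. ∎

## C Tickets for arbitrary basis functions

### C.1 Storing bits in a mask

**Lemma 9.** *Let $m\le2^n$, $z_0\in[1/3,2/3]$, and $\tau_1,\dots,\tau_m\in[2^{-5n-1},2^{-5n+1}]$. Let $X_1,\dots,X_m$ be independent weights as in Definition 2. Let $\mathcal I$ be a family of at least $2^{\ell+3n}$ non-empty subsets of $\{1,\dots,m\}$, and fix $\nu\in[2^\ell-1]$. With probability $1-O(2^{-3n})$, there is $I\in\mathcal I$ such that $z=z_0+\sum_{i\in I}\tau_iX_i$ satisfies*

$$z\in[0,1],\qquad(2^{10n+\ell}z\bmod2^\ell)\in[\nu+\tfrac14,\nu+\tfrac34].$$

*Proof.* By Markov's inequality, $\sum_i\tau_i|X_i|\le1/3$ except with probability $O(2^{-4n})$. This gives the first condition for all $I$.

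The periodization of a density differs from $1$ by at most the total variation of that density. Hence the law of $\lambda X_i\bmod1$ is within $O(1/\lambda)$ of uniform in total variation distance. The variables $2^{10n}\tau_iX_i\bmod1$ are thus jointly within $O(2^{-4n})$ of independent uniform variables on the circle.

For independent uniform variables, the sums over distinct non-empty subsets are uniform and pairwise independent. To see this, condition on all variables except one in the symmetric difference. The second condition asks that such a sum hit an arc of length $2^{-\ell-1}$. The number of hits has mean at least $2^{3n-1}$ and variance at most its mean. Chebyshev's inequality completes the proof. ∎

### C.2 Proof of Theorem 5(a)

The assumptions imply $n\to\infty$ and $H\ge k\log_2k$.

**Encoding.** Put $B=n^4$ and $R=\lceil8k/\epsilon\rceil$. Repeating functions if necessary, distribute $\mathcal B$ over $\lceil k/B^2\rceil$ positions, each with $B$ lists of $B$ functions.

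In each list, the first $B'=\lfloor(1-\rho)B\rfloor$ entries record the frequency and the phase, rounded modulo $1$ to a multiple of $1/R$. The other entries record only the frequency. A list is then a mixed-radix integer $\nu$ with

$$\ell=\lceil B\log_2U+B'\log_2R\rceil\le(1+o(1))BH/k$$

bits. Here we used $\log k=o(\log U)$. Note that $\ell=O(n^5)$.

**Fully connected layers.** Layer $L$ consists of $Cn$ tuned copies of each of $x_1,\dots,x_d$ and $1$, together with $m$ tuned copies of $2^{-5n}$. The copies of constants are exactly constant by Lemma 6. In layer $L+1$, every position has $d$ data channels and $B$ code channels.

Data channel $i$ keeps weights in $[-1,1]$ from the copies of $x_i$ whose sum is within $2^{-5n}$ of $1/2$. These exist by Lueker's theorem. Its value $y_i\in[0,1]$ is within $2^{-4n}$ of $x_i/2$.

A code channel keeps one weight in $[0.4,0.6]$ from a copy of $1$, which supplies $z_0$. Conditional on these choices and on the earlier layers, we apply Lemma 9 to its weights from the $m$ small constants. This stores the code $\nu$ of its list. We use one of two choices:

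1. Take $m=\ell+4n$, and let $\mathcal I$ contain all non-empty subsets.
2. Take $q=\lceil\sqrt k\rceil$, $s=\lceil(\ell+3n)/\log_2q\rceil$, and $m=sq$. Form $s$ groups of size $q$, and let $\mathcal I$ contain the sets with one element from each group.

Both satisfy the hypotheses of Lemma 9 for large $n$.

**Convolutional layers.** For the value $z$ of a code channel, put $\nu(z)=\lfloor2^{10n+\ell}z\rfloor\bmod2^\ell$. Decode this integer as a list, using a default list for unused codes.

To an entry with frequency $j$ and recorded phase $c$, associate the function

$$b(y)=\tfrac12\bigl(1+\sin(2\pi(2j\cdot y+c))\bigr).$$

To an entry without a phase, associate the two such functions with $c=0$ and $c=1/4$. Each code channel thus has $2B-B'$ output slots. If $b_\nu$ denotes the function in a given slot under code $\nu$, tune one output channel to

$$\min\{1,\,4\operatorname{dist}(2^{10n+\ell}z,\mathbb Z)\}\;b_{\nu(z)}(y).$$

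The first factor vanishes wherever $\nu(z)$ jumps. The product is therefore $2^{n^{O(1)}}$-Lipschitz and simple. On the stored values, the first factor equals $1$ and $\nu(z)$ is the intended code.

**Error and probability.** Rounding the phases changes a function in $\mathcal F(\mathcal B)$ by at most $\pi k/R<\epsilon/2$. The data channels and tuned outputs contribute $O(kdM2^{-4n})\le\epsilon/2$.

There are at most $2^n$ code and data neurons, each failing with probability $O(2^{-3n})$. Together with the tuned copies, the failure probability is $O(2^{-2n})\le\delta$.

**Size.** The number of features is $\lceil k/B^2\rceil B(2B-B')=(1+\rho+o(1))k$.

With choice 1, layer $L+1$ of the mother network has

$$\lceil k/B^2\rceil(B+d)(\ell+O(n^2))\le(1+o(1))H$$

parameters. All other layers together have $n^{O(1)}=o(k)$.

With choice 2, the mother network has at most $n^{O(1)}k^{3/2}\le k^2$ parameters. The ticket keeps at most

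$$\lceil k/B^2\rceil\bigl(B(s+1)+O(n^2)\bigr)+n^{O(1)}\sqrt k=O(H/\log k).$$

For monomials, record only the exponents and give each entry the single function $b(y)=\prod_i\bigl((1+\min\{1,2y_i\})/2\bigr)^{j_i}$. It is $dM$-Lipschitz and can be evaluated by repeated squaring. The rest of the proof is unchanged. ∎

### C.3 Proof of Theorem 5(b)

Draw $J$ uniformly among the $k$-subsets of $[M]^d\setminus\{0\}$, and draw independent uniform phases. Fix a space $E$ of dimension at most $K+1$. We bound the probability that $E$ *serves* $\mathcal B$, meaning that every member of $\mathcal B$ is within $\epsilon$ of $E$.

The planes $V_j=\operatorname{span}\{\cos(2\pi j\cdot x),\sin(2\pi j\cdot x)\}$ are mutually orthogonal in $L^2([0,1]^d)$. Let $\lambda_j\ge\lambda'_j$ be the eigenvalues of the orthogonal projection onto $E$, compressed to $V_j$. They lie in $[0,1]$, and taking traces gives

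$$\sum_j(\lambda_j+\lambda'_j)\le K+1.\tag{3}$$

For a suitable $c_j^*$, the squared distance from the unit vector $\sqrt2\sin(2\pi(j\cdot x+c_j))$ to $E$ is

$$(1-\lambda_j)\cos^2\bigl(2\pi(c_j-c_j^*)\bigr)+(1-\lambda'_j)\sin^2\bigl(2\pi(c_j-c_j^*)\bigr).\tag{4}$$

If $E$ serves $\mathcal B$, this is at most $2\epsilon^2$ for all $j\in J$.

**Frequencies.** Every $j\in J$ must have $\lambda_j\ge1-2\epsilon^2\ge1/2$. By (3), at most $2K+2$ frequencies qualify. The probability that all of $J$ qualifies is at most $((2K+2)/(U-1))^k$.

**Phases.** Fix such a $J$, and let $r$ of its elements have $\lambda'_j\le1-1/k$. By (3),

$$K+1\ge k(1-2\epsilon^2)+(k-r)(1-1/k),$$

so $r\ge(2k-K-2)_+-2\epsilon^2k$.

For each of these $r$ elements, (4) forces $|\sin(2\pi(c_j-c_j^*))|\le\epsilon\sqrt{2k}$. This has probability at most $\epsilon\sqrt{2k}$. Since $\epsilon^2\log_2(1/\epsilon)\le1/2$, all phases are suitable with probability at most

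$$(2k)^{k/2}\epsilon^r\le(8k)^{k/2}\,\epsilon^{(2k-K-2)_+}.$$

**Counting masks.** Suppose an architecture succeeds using at most $N$ masks, each giving a span of dimension at most $K+1$. Since $\delta\le1/2$, averaging gives one initialization whose tickets serve the random $\mathcal B$ with probability at least $1/2$. A union bound over its masks yields

$$\log_2N\ge k\log_2U+(2k-K-2)_+\log_2(1/\epsilon)-O\bigl(k\log(K+k)\bigr).\tag{5}$$

For $K=(1+\rho+o(1))k$, the right side is at least $(1-o(1))H$.

A mother network with $W$ parameters has $2^W$ masks, of which at most $(W+1)^S$ have size at most $S$. Hence $W\ge(1-o(1))H$ and $S\log_2(W+1)\ge(1-o(1))H$, as claimed.

Finally, let $\rho=1$ and allow any number of features. We may assume $S\le H\le kn$, taking $S=W$ for the first claim. Lemma 1 then permits $K=O((kn)^2)$, so $\log K=O(\log k)=o(\log U)$. Inequality (5) again gives $\log_2N\ge(1-o(1))H$. ∎
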